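# The Round Complexity of Learning Markov Random Fields with Bounded Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hamilton, Koehler and Moitra showed that the graph of a bounded degree Markov random field can be learned while observing only a few nodes of each sample. Their algorithm avoids exhaustive search by choosing those nodes adaptively.

We show that this adaptivity is necessary. Unless NP = RP, a polynomial time algorithm that learns Ising models of degree $D$ in $t$ rounds needs $n^{\Omega(D/t)}$ samples, even if it observes $n^c$ nodes of each, for an absolute constant $c>0$. For queries of this size we give a matching algorithm using $n^{O(1+D/t)}$ samples. Thus $\Theta(D)$ rounds are necessary and sufficient to remove the degree from the exponent. For queries of constant size, the optimal number of rounds is polynomial in the width of the model.

## 1 Introduction

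### 1.1 Background

A *Markov random field* describes a distribution on $n$ variables through a graph. Given its neighbors, each variable is independent of all the others. The basic example is the *Ising model* on $\{\pm1\}^n$,
$$\Pr(X=x)\propto\exp\Big(\sum_{ij\in E}J_{ij}x_ix_j\Big).$$
In a field of order $r$, the exponent is a sum of functions of at most $r$ variables each.

The *structure learning problem* asks for the graph, given samples. When the maximum degree is $D$, one can try all neighborhoods in time $n^{O(D)}$ [AKN, BMS]. Bresler [Bre] removed $D$ from the exponent for Ising models with a greedy algorithm. Hamilton, Koehler and Moitra [HKM] extended it to every order $r$ by proving the following:

> If a set $S$ misses a neighbor of $u$, then some set of at most $r-1$ neighbors outside $S$ carries a constant amount of information about $X_u$, conditioned on $X_S$.

Other methods have better sample complexity [VMLC, KM], but the greedy method also works with partial observations. A *$k$-bounded query* names at most $k$ nodes and receives their states in a fresh sample. Theorem 1.5 of [HKM] learns the graph from $O(n^r\log n)$ queries of constant size.

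The fact above promises only one informative set for each $S$, and the learner must find it before it knows what to condition on next. With full samples this costs nothing. With bounded queries, each step is a new round of data collection, and the bound in [HKM] on the number of steps is exponential in $D$. Exhaustive search needs one round but $n^{O(D)}$ queries. Can we have few rounds and few queries together, or must neighbors really be discovered a few at a time?

### 1.2 Our Techniques

We construct models with the following behavior:

> The edges at a node come in $\Omega(D)$ layers, and a learner gets no usable information about a layer until it has found the previous one.

We first allow ourselves a more flexible model. Each spin is attached to a private bit, called its *port*, and the ports may carry any positive weight function. Suppose some function of the ports is an unbiased estimate of a spin, even given everything the learner can see. We call it a *proxy*. An interaction between spins can then be hidden by placing the inverse interaction on their proxies.

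The main step is to do this so that the new, hidden edges supply a better proxy. It stays unbiased even after the learner has found all the old edges. Iterating gives a lower bound for a game that we call the PeelingGame.

We then realize the weight function inside a genuine bounded degree Ising model. Large ferromagnetic grids store the variables of a zero-knowledge computation, and this computation ties the hidden edges to the solution of a SAT instance. A learner that beats the game would let us recover the solution.

### 1.3 Our Results

A *$t$-round* algorithm submits its queries in $t$ batches, each chosen using the answers to earlier ones. Our main result is:

**Theorem 1.1.** *There is an absolute constant $c>0$ such that, for all $t\ge1$ and $D\ge t/c$, there is a $\beta$ for which the following holds. Unless NP = RP, no polynomial time $t$-round algorithm learns the graph of every Ising model with degree at most $D$ and $1/2\le|J_{ij}|\le\beta$ on its edges from $n^{cD/t}$ queries that are $n^c$-bounded.*

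See Theorem 4.4 for the general form. The degree of the polynomial bounding the running time may depend on all the parameters. In particular, no efficient algorithm attains the guarantee of [HKM] in $o(D)$ rounds. For queries of size $n^c$ the exponent is optimal up to a constant factor:

**Theorem 1.2.** *Fix $c\in(0,1]$ and $t\ge1$. Non-degenerate Markov random fields of order $r$ and degree $D$ can be learned in polynomial time and $t$ rounds from $O(n^{r+2(r-1)D/(ct)}\log n)$ queries that are $n^c$-bounded. If $t>2D/c$, then $O(n^r\log n)$ queries suffice.*

For queries of constant size we do not match Theorem 1.1 in terms of $D$ alone. We do determine the number of rounds up to a polynomial in the *width* $\gamma=\max_i\sum_j|J_{ij}|$.

**Theorem 1.3.**

*(a) Ising models of width at most $\gamma$ with nonzero couplings at least $\alpha$ in absolute value, where $\alpha\le1\le\gamma$, can be learned in polynomial time and $O(\gamma^2+\gamma\log(1/\alpha))$ rounds, from $O(n^3\log n)$ queries of size $O(\gamma+\log(1/\alpha))$.*

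*(b) For all $s,t\ge1$, Theorem 1.1 holds with $n^{cs}$ in place of $n^{cD/t}$ for a class of bounded degree Ising models with $\gamma=O(st^2\log(2st))$ and $\alpha=\Omega(1/t^2)$.*

**Remark 1.4.** Some hardness assumption is unavoidable. By the fact quoted above and Pinsker's inequality, two non-degenerate Ising models with different graphs have symmetrized KL divergence bounded below by a constant. This divergence is at most $\gamma n$ times the largest difference between their pairwise correlations. So with unlimited computation, one round of $O(n^4\log n)$ queries of size two suffices.

The closest earlier work is that of Jayakumar et al. [JSVLM]. They learn Ising models from all moments of order $O(\gamma+\log(1/\alpha))$, which is a one-round algorithm, and they ask for lower bounds on the order. Recovering parameters from the sufficient statistics alone is NP-hard [Mon, BGS]. In our setting much larger marginals are available and learning is tractable. Scarlett and Cevher [SC] prove information-theoretic lower bounds for fully adaptive learners. Canonne and Gur [CG] prove a round hierarchy in property testing. We know of no earlier trade-off between rounds and samples for learning with bounded queries.

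Blanc et al. [BKST] derive sample lower bounds from NP-hardness for purpose-built concept classes. Risteski and Vuong [RV] prove cryptographic hardness of learning to sample from Ising models. Our reduction borrows phase gadgets from Sly [Sly] and a randomized tableau from [Kil, DFKNS]. Broadbent and Grilo [BG] also use local simulation to prove hardness of a problem about marginals. Our algorithms adapt Clarkson's sampling of violated constraints [Cla] and box-constrained Newton steps [CMTV].

## 2 Preliminaries

### 2.1 Non-Degeneracy and Mutual Information

Our Ising models have no external field. We write $\Gamma(u)$ for the neighborhood of $u$, and $K$ for the maximum number of states of a node. We use $\alpha,\beta$-non-degeneracy as in [HKM, Definition 2.4]. For Ising models it says that $\alpha\le|J_{ij}|\le\beta$ on every edge.

A learner must output the graph with probability at least $2/3$, for all large $n$. All parameters other than $n$ are constants known to the learner, and the constant factors in query counts may depend on them.

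**Lemma 2.1** ([HKM, Theorem 1.2]). *There is a $\kappa=\kappa(\alpha,\beta,D,r,K)>0$ such that, whenever $u\notin S$ and $\Gamma(u)\not\subseteq S$, some $I\subseteq\Gamma(u)\setminus S$ with $|I|\le r-1$ has $I(X_u;X_I\mid X_S)\ge\kappa$.*

### 2.2 Standard Tools

We use the following results.

- **Barrington [Bar].** From a Boolean formula $\Psi$ of fan-in two and depth $\Delta$, one can efficiently compute $L\le4^\Delta$ indices $j(i)$ and maps $g_i$ from bits to $S_5$ with the following property. The product $\prod_i g_i(z_{j(i)})$ is a fixed 5-cycle $g^*$ if $\Psi(z)$ holds, and the identity otherwise.
- **Valiant–Vazirani [VV].** If the solution of a uniquely satisfiable CNF can be found in randomized polynomial time, then NP = RP.
- **Goldreich–Levin [GL].** Given a randomized procedure that predicts $\langle\xi,x\rangle$ with probability $1/2+\epsilon$ for uniform $\xi\in\mathbb F_2^\nu$, one can compute, in time and calls $\mathrm{poly}(\nu,1/\epsilon)$, a list that contains $x$ with high probability.
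- **Jerrum–Sinclair, Randall–Wilson [JS, RW].** Ferromagnetic Ising models can be sampled to total variation error $\epsilon$ in time $\mathrm{poly}(n,1/\epsilon)$.

### 2.3 Hiding a Star

Fix $s\ge1$. Call a function on $\{\pm1\}^d$ *invisible* if it is orthogonal, under the uniform measure, to every function of at most $s$ coordinates. Write $\Sigma(x)=\sum_ix_i$. We identify functions on a cube with their multilinear extensions.

The next lemma concerns a star with center $z$, leaves $x$ and coupling $J$. The weight $W$ hides the star. Its splitting into $H^+$ and $H^-$ will give the new proxy.

**Lemma 2.2.** *Let $1/\delta\ge20$ be an integer, let $d=4s/\delta^3$, and let $J\ge10s\log d/(\delta d)$ with $e^J$ rational. There are rational-valued functions $H^+,H^-$ on $\{\pm1\}\times\{\pm1\}^d$ with $H^-(z,x)=H^+(-z,-x)$ such that, for $W=H^++H^-$:*

*(a) For each $z$, the function $x\mapsto e^{Jz\Sigma(x)}W(z,x)-1$ is invisible.*

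*(b) For all $z,z'\in\{\pm1\}$, the function $x\mapsto e^{Jz'\Sigma(x)}H^{-z'}(z,x)$ is invisible.*

*(c) At every real point whose coordinates have absolute value at most $1+e^{-(1+3\delta)Jd}$, we have $W>0$ and $|H^+-H^-|\le(1+e^{-(1-5\delta)Jd})W$.*

We prove this in Appendix A. Part (c) allows us to iterate, because proxies take values slightly outside $[-1,1]$.

## 3 The Peeling Game

Fix $s,\delta,d$ as in Lemma 2.2, and a height $h\ge2$. Let $T_0$ be a single vertex. To form $T_\ell$, take copies $T^0,\dots,T^d$ of $T_{\ell-1}$ and join the root of $T^0$ to the other $d$ roots by *edges of level $\ell$*. The root of $T^0$ is the new root. Thus $T_h$ has maximum degree $hd$. The copies of $T_j$ inside it are its *$j$-blocks*.

Each vertex $v$ carries a spin $X_v$ and a port $y_v$, both in $\{\pm1\}$. Below we construct a distribution $\mu_h$ on these variables.

Let $N$ be a power of two and $\mathbb A=\mathbb F_2^{\log_2N}$. A *key* $w$ assigns an offset $w_e\in\mathbb A$ to each edge of $T_h$. Let $w_v$ be the sum of the offsets on the path from the root to $v$. The *sites* are the pairs $(v,a)\in T_h\times\mathbb A$. The key arranges them into a forest of $N$ trees, where tree $a$ consists of the sites $(v,a+w_v)$. Let $\mathcal D_w$ be the distribution under which these trees are independent with law $\mu_h$.

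---

1. Alice chooses the key $w$ uniformly at random.
2. In each of $h-1$ rounds, Bob submits sets of at most $N^{1/4}$ sites. He submits at most $N^{s/4}$ sets in total.
3. For each set, Alice reveals its spins and ports in a fresh sample from $\mathcal D_w$.
4. Bob wins if he then names $w$.

---

### 3.1 A Good Distribution for Alice

Choose $J_h$ as in Lemma 2.2. Then choose $J_{\ell-1}\in[(1+11\delta)J_\ell,(1+12\delta)J_\ell]$, with every $e^{J_\ell}$ rational. This ensures $(1-5\delta)J_{\ell-1}\ge(1+3\delta)J_\ell$. Define $\theta$ by $1/\theta=1+e^{-(1+3\delta)J_1d}$.

We construct $\mu_\ell$ together with a proxy $\rho_\ell$ for the root spin, which is a function of the ports. Start from $\mu_0=(1+\theta Xy)/4$ and $\rho_0=y/\theta$.

For the inductive step, write $Z_0,\dots,Z_d$ for the root spins of $T^0,\dots,T^d$, and $\rho=(\rho^0,\dots,\rho^d)$ for their proxies. Take $H^\pm$ and $W$ from Lemma 2.2 with $J=J_\ell$, and set
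$$\mu_\ell=\mu_{\ell-1}^{\otimes(d+1)}\cdot e^{J_\ell Z_0(Z_1+\dots+Z_d)}\,W(\rho),\qquad \rho_\ell=\frac{H^+(\rho)-H^-(\rho)}{W(\rho)}.$$
By Lemma 2.2(c) and induction, the proxies stay in the required range and $W(\rho)>0$. Also $\rho_\ell$ is odd and $\mu_\ell$ is invariant under a global sign change. Hence
$$\mu_h(X,y)\propto\omega(y)\prod_v(1+\theta X_vy_v)\prod_{e=vv'}e^{J_eX_vX_{v'}},\tag{1}$$
where $J_e$ is the coupling for the level of $e$, and $\omega$ is even and positive. It is rational, so we scale it to take integer values.

For $\ell\ge1$, call $S\subseteq T_\ell$ *thin* if it meets at most $s$ of $T^1,\dots,T^d$. A thin set may contain all of $T^0$. In $T_0$ only the empty set is thin.

**Lemma 3.1.** *Each $\mu_\ell$ is a probability distribution, and for every thin $S\subseteq T_\ell$:*

*(a) $\mathbf E_{\mu_\ell}[\rho_\ell\mid X_{\rm root},X_S,y_S]=X_{\rm root}$.*

*(b) If $\ell\ge1$ and each $S\cap T^i$ is thin in $T^i$, then $(X_S,y_S)$ has the same law under $\mu_\ell$ and $\mu_{\ell-1}^{\otimes(d+1)}$.*

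*Proof.* The case $\ell=0$ is immediate. For $\ell\ge1$, take expectations under $\mu_{\ell-1}^{\otimes(d+1)}$. The $Z_i$ are then independent and uniform. Part (a) at level $\ell-1$ gives a substitution rule. If an integrand is affine in $\rho^i$, and otherwise depends on $T^i$ only through $Z_i$ and a thin set, then we may replace $\rho^i$ by $Z_i$.

Let $I\subseteq\{1,\dots,d\}$ index the copies that $S$ meets, so $|I|\le s$.

For (b), let $\Phi$ be a function of $(X_S,y_S)$. The rule applies to every copy, so
$$\sum\mu_\ell\,\Phi=\mathbf E\big[\Phi\,e^{J_\ell Z_0(Z_1+\dots+Z_d)}W(Z_0,\dots,Z_d)\big].$$
Averaging over the $Z_i$ with $i\notin I\cup\{0\}$ gives $\mathbf E[\Phi]$, by Lemma 2.2(a). Taking $\Phi=1$ shows that $\mu_\ell$ is normalized.

For (a), let $\Phi$ be any function of the copies indexed by $I\cup\{0\}$. Since $W(\rho)(\rho_\ell-Z_0)=-2Z_0H^{-Z_0}(\rho)$, we have
$$\mathbf E_{\mu_\ell}[\Phi\,(\rho_\ell-Z_0)]=-2\,\mathbf E\big[\Phi\,Z_0\,e^{J_\ell Z_0(Z_1+\dots+Z_d)}H^{-Z_0}(\rho)\big].$$
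Replace $\rho^i$ by $Z_i$ for $i\in I':=\{1,\dots,d\}\setminus I$, and condition on the other copies. By multilinearity, what remains is a linear combination of terms
$$\mathbf E_{Z_{I'}}\big[e^{J_\ell Z_0\sum_{i\in I'}Z_i}H^{-Z_0}(z,x_I,Z_{I'})\big]$$
with fixed signs $z$ and $x_I$. Each term vanishes by Lemma 2.2(b). ∎

**Corollary 3.2.** *If $j<h$ and $S\subseteq T_h$ meets at most $s$ of the $j$-blocks, then $(X_S,y_S)$ is distributed as if the $(j+1)$-blocks were independent with law $\mu_{j+1}$.*

*Proof.* The intersection of $S$ with any block of level at least $j+1$ is thin in that block. Apply Lemma 3.1(b) for $\ell=h,h-1,\dots,j+2$. ∎

### 3.2 A Bound on Bob's Success

**Theorem 3.3.** *Every strategy for Bob wins with probability at most $2N^{-1/4}$.*

*Proof.* Consider a modified game in which Alice answers round $i$ as if all $i$-blocks of all trees were independent with law $\mu_i$. These answers depend only on offsets of level at most $i$. Bob's final guess is therefore independent of the offsets of level $h$, and he wins with probability at most $N^{-d}$.

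Call a query in round $i$ *safe* if it meets at most $s$ of the $(i-1)$-blocks of each tree. By Corollary 3.2, the answer to a safe query has the same law in both games. So we can couple the games until Bob submits an unsafe query.

In the modified game, a query in round $i$ is independent of the offsets of level at least $i$. Fix $s+1$ of its sites $(v,a)$ whose vertices $v$ lie in different $(i-1)$-blocks of $T_h$. They belong to one tree only if $s$ differences $w_v+w_{v'}$ take prescribed values. Given the lower offsets, these differences are independent and uniform. A query is thus unsafe with probability at most $N^{(s+1)/4}N^{-s}$. Summing over the queries gives at most $N^{(1-2s)/4}\le N^{-1/4}$. ∎

## 4 Implications for Ising Models

The distribution $\mathcal D_w$ is not an Ising model, because of the factor $\omega$. We now embed it in one, without giving away the key.

### 4.1 Embedding the Game

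**Lemma 4.1.** *There is an absolute constant $C_0$ such that the following holds for large $N$. Let $\varphi$ be a CNF of size at most $N$ with a unique solution $x^*$. Let $M$ be an $\mathbb F_2$-linear map from assignments to keys, and put $w=Mx^*$. There is an Ising model on $n$ nodes, with $N\le n\le N^{C_0}$, such that:*

*(a) It has a node $X_p$ for each site $p$. These nodes induce the forest of $w$, with couplings $J_e$, and each has one further edge. All other nodes have degree at most four. All other couplings have absolute value between $1/2$ and $O(J_1d)$.*

*(b) For any set $A$ of at most $k=\lfloor N^{1/5}\rfloor$ nodes, there is a set of at most $2k$ sites whose sample from $\mathcal D_w$ can be converted into a sample of $X_A$, with total variation error $N^{-s}$. The number $n$, the set of sites and the conversion are computable in time $\mathrm{poly}(N)$ from $\varphi$, $M$ and $A$ alone.*

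The proof takes four steps.

**Step 1: a formula that counts $\omega$.** The inputs are a sign $\bar y_p$ for each site, an assignment $x$, and a counter $c_a\ge0$ with a constant number of bits for each $a\in\mathbb A$. Each bit of $x$ and of the counters is supplied as the parity of $2k+1$ input bits, its *shares*. Let
$$\Psi=\varphi(x)\wedge\bigwedge_{a\in\mathbb A}\Big[c_a<\omega\big((\bar y_{(v,a+(Mx)_v)})_{v\in T_h}\big)\Big].$$
For each $\bar y$, the number of satisfying inputs is positive and proportional to the product of $\omega$ over the trees of $w$.

The formula is built from $\varphi$, parities of at most $N^2$ bits, selectors among $N$ bits, tables of constant size, and one conjunction of $N$ terms. For large $N$ its depth is at most an absolute constant times $\log N$. So its Barrington program has length $L\le N^{O(1)}$, with an absolute exponent.

**Step 2: local constraints that reveal little.** Let $z$ be the input of $\Psi$. Introduce variables $P_{b,i}$, $U_{b,i}$ and $Q_i$ in $S_5$. For $1\le i\le L$ and $1\le b\le2k+1$, impose the constraints
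$$P_{0,i}=g_i(z_{j(i)}),\qquad P_{b,i}=U_{b,i-1}^{-1}P_{b-1,i}U_{b,i},\qquad Q_i=Q_{i-1}P_{2k+1,i},$$
where $U_{b,0}=U_{b,L}=Q_0=1$ and $Q_L=g^*$. A solution consists of a satisfying input and an arbitrary choice of the masks $U$.

**Claim 4.2.** *Fix $\bar y$ and take a uniformly random solution. The variables in any $q\le2k$ constraints can be sampled efficiently from at most $q$ coordinates of $\bar y$. These coordinates depend only on the choice of constraints.*

*Proof.* For some $b\ge1$, none of the constraints defining the row $P_{b,\cdot}$ was chosen. Given the input and all earlier rows and masks, this row is uniform among sequences with product $g^*$. So the variables of the chosen constraints beyond this row can be sampled from scratch.

Every earlier constraint involves only functions of independent uniform masks and one input bit. At most $2k$ shares are needed, and these are uniform and independent of $\bar y$. The remaining input bits are coordinates of $\bar y$. ∎

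Introduce a $0/1$ *selector* for each satisfying local assignment of each constraint. Define an energy as the sum of three terms:

- $(1-\text{number of selected assignments})^2$, summed over the constraints;
- the number of pairs of selected assignments that conflict;
- the number of selected assignments that conflict with $\bar y$.

This is a nonnegative integer-valued quadratic polynomial whose zeros correspond to the solutions. Input bits that the program never reads can be ignored.

Write the selectors and the $\bar y_p$ as signs $\sigma_0\sigma_i$, where $\sigma_0$ is one extra sign. Then four times the energy is a constant minus $\sum c_{ij}\sigma_i\sigma_j$, with integers $c_{ij}$. We call the $\sigma_i$ *logical spins* and write $n_0\ge N$ for their number. The logical spin of site $p$ is $\sigma_p$.

**Step 3: registers.** We represent each logical spin by a grid, and join the grids by single edges called *links*. There will be $8n_0|c_{ij}|$ links for each pair $ij$ and one for each site. Let $m$ be the total number of links. Put $R=Nm$ and $\Pi=(k+1)(2R+1)+1$.

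A *register* is an Ising model on a grid with $R$ rows and columns $0,\dots,(m+1)\Pi$. Every edge has the positive coupling $J^*$ given by $1-\tanh J^*=(1-\theta)/16$. The *terminals* are the bottom nodes of columns $\Pi,2\Pi,\dots,m\Pi$. Let $\zeta\ge0$ be such that the first two terminals of an isolated register have correlation $\zeta^2$.

For a shift $0<a<\Pi$, the *fences* are the columns $a,a+\Pi,\dots,a+m\Pi$. To *fence* a register is to condition on all these nodes having one common value $\sigma$. Given $\sigma$, the register splits into independent *cells*. Apart from the two end cells, these are identical and contain one terminal each. Write $\zeta_a\sigma$ for the conditional mean of a terminal. The next lemma is proved in Appendix B.

**Lemma 4.3.** *Let $\eta=2^{-R/2}$ and let $N$ be large. Then $\zeta\ge(1+\theta)/2$. Suppose $A'$ is a set of nodes of a register that contains the terminals, and all its columns are at distance more than $R$ from the fences. Then fencing changes the law of $X_{A'}$ by at most $\eta$ in total variation, and $|\zeta_a-\zeta|\le3\eta$.*

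Our model consists of the forest of $w$, one register for each logical spin, and the links. No terminal is used twice. A link between registers $i$ and $j$ has a coupling with hyperbolic tangent $\mathrm{sign}(c_{ij})/2$. The link of site $p$ joins $X_p$ to the register of $\sigma_p$, with hyperbolic tangent $\theta/\zeta$.

We have $1/2\le\theta/\zeta\le2\theta/(1+\theta)$ and $\log\frac1{1-\theta}=O(J_1d)$, so part (a) holds. All sizes are polynomial in $N$ with absolute exponents.

**Step 4: answering a query.** At most $(k+1)(2R+1)<\Pi$ shifts put a fence within distance $R$ of a terminal or a column of $A$. Choose any other shift $a$ and fence every register.

Without the links, this changes the joint law of $A$, the forest and the terminals by at most $n_0\eta$. The links reweight that law by a factor that varies by at most $e^{O(m)}$. So with the links the change is at most $e^{O(m)}n_0\eta\le2^{-N}$. Replacing $\theta/\zeta$ by $\theta/\zeta_a$ on the site links costs a further $O(N\eta)$.

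Now sum out the cells, and let $\sigma_i$ be the fence value of register $i$. A link between registers contributes $1\pm\zeta_a^2\sigma_i\sigma_j/2$. A site link contributes $1+\theta X_p\sigma_p$. Since $\zeta_a^2\ge1/4$, each unit of energy costs a factor of at least $e^{4n_0}$. Every setting of the forest spins, $\sigma_0$ and the $\sigma_p$ extends to a state of zero energy. Hence the states of positive energy have total probability at most $2^{n_0}e^{-4n_0}$.

Condition on zero energy. By Step 1, equation (1) and the evenness of $\omega$, the resulting law is as follows:

- The pairs $(X_p,\sigma_p)$ are distributed as $\mathcal D_w$.
- The sign $\sigma_0$ is uniform and independent of them.
- The other logical spins encode a uniformly random solution with $\bar y_p=\sigma_0\sigma_p$.

Given the forest and logical spins, the cells form independent groups. A group is a lone cell, two linked cells, or one cell linked to some $X_p$. So each node of $A$ requires at most two logical spins, or the spin and port of one site. Each product $\sigma_0\sigma_i$ is constant, a coordinate of $\bar y$, or a function of one constraint. By Claim 4.2, all the required values can be generated from one sample of at most $2k$ sites.

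Finally, sample the relevant cells with the ferromagnetic sampler, contracting the fences to one node. Account for each link by rejection, which succeeds with constant probability. The same sampler estimates $\zeta_a$ to any inverse polynomial accuracy. This proves Lemma 4.1. ∎

### 4.2 The Reduction

**Theorem 4.4.** *Let $c_0=1/(5C_0)$, and fix the parameters of Section 3. Unless NP = RP, no polynomial time $(h-1)$-round algorithm learns the graphs of all the models in Lemma 4.1 from $n^{c_0s}$ queries that are $n^{c_0}$-bounded.*

*Proof.* Suppose there is such a learner. Clock it so that it obeys its bounds whatever answers it receives. Given a uniquely satisfiable $\varphi$, take $N$ large and polynomial in its size.

For a map $M$ and an arbitrary key $w$, define the following polynomial time test. Run the learner, answering its queries by Lemma 4.1(b) with samples that we draw ourselves from $\mathcal D_w$. Accept if its output induces the forest of $w$. Let $p(M,w)$ be the acceptance probability.

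If $w=Mx^*$, the simulation has total error at most $N^{s/5}N^{-s}$. So $p(M,Mx^*)\ge0.6$.

If $w$ is uniform and independent of $M$, the learner and the simulator together form a strategy for Bob. It uses $h-1$ rounds and at most $N^{s/5}$ sets of at most $2N^{1/5}$ sites. So $\mathbf E_w\,p(M,w)\le0.1$ by Theorem 3.3.

Identify keys with $\mathbb F_2^f$, and note that $2^f=\mathrm{poly}(N)$. For uniform $M$,
$$\mathbf E_M\,p(M,Mx^*)=\sum_{\lambda\in\mathbb F_2^f}\mathbf E_{M,w}\big[p(M,w)(-1)^{\langle\lambda,w\rangle+\langle M^{\mathsf T}\lambda,x^*\rangle}\big].$$
The term $\lambda=0$ is at most $0.1$. So some $\lambda\ne0$ contributes at least $2^{-f-1}$.

Given a uniform $\xi$, choose $M$ uniformly subject to $M^{\mathsf T}\lambda=\xi$, choose $w$ uniformly, and run the test. Output $\langle\lambda,w\rangle$ if it accepts, and a random bit otherwise. This predicts $\langle\xi,x^*\rangle$ with probability at least $1/2+2^{-f-2}$. Applying Goldreich–Levin for every $\lambda$ finds $x^*$ in polynomial time. Hence NP = RP. ∎

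*Proof of Theorem 1.1.* Take $h=t+1$ and $\delta=1/20$, so that $d=32000s$. Let $s=\lfloor(D-1)/(32000h)\rfloor$ and choose $J_h\ge1$. The degree is at most $hd+1\le D$. For a small enough absolute constant $c\le c_0$, we have $s\ge1$ and $c_0s\ge cD/t$. ∎

*Proof of Theorem 1.3(b).* Take $h=t+1$ and $\delta=1/(20h)$. Choose $J_h$ within a factor of two of the least value allowed by Lemma 2.2. Then
$$\delta^2\le J_h\le J_1\le(1+12\delta)^hJ_h\le2J_h,\qquad J_hd=O(sh\log(sh)).$$
So the width is $O(hJ_1d)=O(sh^2\log(sh))$. ∎

## 5 Algorithms

### 5.1 Matching the Trade-Off

Put $s=\lfloor2D/(ct)\rfloor+1$ and $m=\lfloor n^c/(2D)\rfloor$, and take $\kappa$ from Lemma 2.1. We treat all nodes $u$ in parallel.

The algorithm maintains a family $\mathcal V$ of candidate neighborhoods. Initially it contains all sets of at most $D$ nodes other than $u$. Let $\mathcal V_T$ be the candidates that contain $T$. Below, $I$ ranges over nonempty sets of at most $r-1$ nodes other than $u$, and $\widehat I$ is empirical mutual information. One round is as follows.

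---

1. For each $T$ with $|T|\le(s-1)(r-1)$ and $\mathcal V_T\neq\emptyset$, let $R_T$ be the union of $m$ independent uniform members of $\mathcal V_T$. For every $I$, query $\{u\}\cup R_T\cup I$ a total of $O(\log n)$ times.
2. Start from $S_T=T$. While some $I\subseteq R_T\setminus S_T$ has $\widehat I(X_u;X_I\mid X_{S_T})\ge\kappa/3$, add it to $S_T$.
3. *Flag for $T$* every $I$ disjoint from $S_T$ with $\widehat I(X_u;X_I\mid X_{S_T})\ge2\kappa/3$.
4. If nothing is flagged for some $T$, return those $j\in S_T$ with $\widehat I(X_u;X_j\mid X_{S_T\setminus j})\ge2\kappa/3$.
5. Otherwise keep only the candidates that contain a *chain* $I_1,\dots,I_s$, in which each $I_i$ is flagged for $I_1\cup\dots\cup I_{i-1}$.

---

*Proof of Theorem 1.2.* Let $L=D+4r\log K/\kappa$. By Hoeffding's inequality and continuity of entropy, with high probability all estimates involving at most $L+r$ nodes have error at most $\kappa/12$. Each addition in Step 2 then raises $I(X_u;X_{S_T})\le\log K$ by at least $\kappa/4$. So $|S_T|\le L$.

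By Lemma 2.1, nothing is flagged for $T$ exactly when $S_T\supseteq\Gamma(u)$. In that case the same lemma shows that Step 4 returns $\Gamma(u)$. Otherwise some subset of $\Gamma(u)$ is flagged for $T$. So if the algorithm does not stop, $\Gamma(u)$ contains a chain and survives Step 5.

Call a candidate *$S$-informative* if it contains an $I$ disjoint from $S$ with $I(X_u;X_I\mid X_S)\ge\kappa/2$. Fix $T$ and $S$ with $|S|\le L$. If more than an $\eta$ fraction of $\mathcal V_T$ is $S$-informative, the $m$ draws miss all such candidates with probability at most $e^{-\eta m}$. Taking $\eta=O(\log n/m)$ allows a union bound over $u$, $T$ and $S$.

When Step 2 ends, no drawn candidate is $S_T$-informative. So at most an $\eta$ fraction of $\mathcal V_T$ contains a flagged set, and for large $n$,
$$\sum_{I\text{ flagged for }T}|\mathcal V_{T\cup I}|\le2^D\eta\,|\mathcal V_T|\le n^{-c/2}|\mathcal V_T|.$$
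Applying this $s$ times shows that Step 5 shrinks $\mathcal V$ by a factor of $n^{cs/2}$. Initially $|\mathcal V|\le n^D$, and $cst/2>D$. Since $\Gamma(u)$ is never removed, the algorithm stops within $t$ rounds. It makes $O(n^{1+s(r-1)}\log n)$ queries in total, each of size at most $n^c$. ∎

### 5.2 Queries of Constant Size

*Proof of Theorem 1.3(a).* Fix $u$ and put $\xi_j=X_uX_j$ for $j\ne u$. We minimize the interaction screening loss [VMLC], $F(\vartheta)=\mathbf E\,e^{-\vartheta\cdot\xi}$, over $\|\vartheta\|_1\le\gamma$.

Let $\vartheta^*$ be the true couplings at $u$, and let $\Delta=\vartheta-\vartheta^*$. The model reweighted by $e^{-\vartheta^*\cdot\xi}$ is invariant under flipping $X_u$. Each spin has conditional variance at least $e^{-2\gamma}$ given the others. Hence
$$F(\vartheta)-F(\vartheta^*)=\mathbf E\big[e^{-\vartheta^*\cdot\xi}(\cosh(\Delta\cdot\xi)-1)\big]\ge\tfrac12e^{-3\gamma}\|\Delta\|_\infty^2.$$
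So once this gap is below $\epsilon=\alpha^2e^{-3\gamma}/10$, thresholding at $\alpha/2$ recovers $\Gamma(u)$.

Start from $\vartheta=0$, where the gap is at most one. In each round, move to $\vartheta+v$, where $v$ minimizes
$$q(v)=\mathbf E\big[e^{-\vartheta\cdot\xi}\big((v\cdot\xi)^2-v\cdot\xi\big)\big]$$
subject to $\|v\|_1\le1$ and $\|\vartheta+v\|_1\le\gamma$. On $[-1,1]$ we have $1-z+z^2/3\le e^{-z}\le1-z+z^2$. So whenever $\|v\|_1\le1$,
$$3q(v/3)\le F(\vartheta+v)-F(\vartheta)\le q(v).$$
Take $v=-\Delta/(2\gamma)$ in the first inequality and use convexity of $F$. This shows that the minimizer of $q$ reduces the gap by a factor of $1-1/(6\gamma)$.

An error of $\eta$ in each coefficient of $q$ adds $O(\eta)$ to the gap per round. To keep the minimization convex, we replace the estimated quadratic part by an entrywise close positive semidefinite matrix. With $\eta$ a small multiple of $\epsilon/\gamma$, we finish in $O(\gamma\log(1/\epsilon))$ rounds.

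It remains to estimate the $O(n^2)$ coefficients. As in [JSVLM], truncate the exponential series at degree $O(\gamma+\log(1/\eta))$. Each coefficient becomes a combination of moments of that order, with total absolute weight at most $e^\gamma$. Querying monomials chosen in proportion to their weights estimates it with $O(\log n)$ queries. ∎

## Appendix A: Proof of Lemma 2.2

We work with functions of $j\in\{-d,-d+2,\dots,d\}$. Let $b(j)=\Pr(\Sigma(x)=j)$ for uniform $x$. Call $f$ *null* if $\sum_jf(j)j^i=0$ for $0\le i\le s$. The conditional expectation, given $\Sigma$, of a function of $s$ coordinates is a polynomial in $\Sigma$ of degree at most $s$. So if $f$ is null, then $f(\Sigma)/b(\Sigma)$ is invisible.

Put
$$\lambda=d/s,\qquad U=e^{Jd},\qquad\Lambda=U^\delta,\qquad\Xi=d^{2s}.$$
The hypotheses give $\Lambda\ge\Xi^5$ and $U\ge\Lambda^{20}$. We use three sets:
$$\mathcal C=\{|j|\le\delta d\},\qquad\mathcal O=\{0,2,\dots,2s\}\subseteq\mathcal C,\qquad\mathcal L=\{-d,\dots,-d+2s\}.$$
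On $\mathcal C$ we have $e^{\pm Jj}\le\Lambda$. On $\mathcal L$ we have $e^{Jj}\le\Lambda/U$.

Let $\mathcal I_{\mathcal O}f$ be the function supported on $\mathcal O$ for which $f-\mathcal I_{\mathcal O}f$ is null, and define $\mathcal I_{\mathcal L}$ in the same way. By Lagrange interpolation, both operators have $\ell_1$ norm at most $(2d)^s/s!\le(6\lambda)^s\le\Xi$.

**A concentrated substitute for $b$.** Let $\pi=b\mathbf 1_{\mathcal C}+\mathcal I_{\mathcal O}(b\mathbf 1_{\mathcal C^c})$, so that $\pi-b$ is null. On $\mathcal O$ we have $b\ge2^{-s}/(d+1)\ge(4\lambda)^{-s}$. By Hoeffding's inequality, the second term of $\pi$ has norm at most $2(6\lambda)^se^{-\delta^2d/2}$. This is at most $\frac12(4\lambda)^{-s}$, because $96\lambda^2\le e^{2/\delta}$.

So $\pi$ is a probability vector on $\mathcal C$ with $b/2\le\pi\le2b$ there, and $\pi\ge1/(2\Xi)$ on $\mathcal O$.

**The construction.** Put $\phi=1/(U\Lambda)$ and
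$$f_0^+=e^{-Jj}\pi+\phi\mathbf 1_{j>-d/2},\qquad f_0^-=\mathbf 1_{\mathcal L}+\phi\mathbf 1_{j\le-d/2},\qquad W_0=f_0^++f_0^-.$$
The two functions have disjoint supports, and $\phi\le W_0\le2\Lambda$. We now correct them.

First let $f^-=f_0^--e^{-Jj}\mathcal I_{\mathcal O}(e^{Jj}f_0^-)$, so that $e^{Jj}f^-$ is null. We have $\|e^{Jj}f_0^-\|_1\le\Xi\Lambda/U$, and $W_0\ge e^{-Jj}/(2\Xi)$ on $\mathcal O$. Hence $|f^--f_0^-|\le(\Lambda^2/U)W_0$.

Next let $f^+=f_0^++e^{-Jj}p+e^{Jj}q$, where
$$q=-\mathcal I_{\mathcal L}\big(e^{-Jj}f_0^++e^{-2Jj}p\big),\qquad p=-\mathcal I_{\mathcal O}\big(\phi e^{Jj}\mathbf 1_{j>-d/2}+e^{2Jj}q\big).$$
These equations make $e^{-Jj}f^+$ and $e^{Jj}f^+-\pi$ null.

To solve them, suppose $p$ is supported on $\mathcal O$ with $\|p\|_1\le1/(8\Xi)$. Since $\|e^{-Jj}f_0^+\|_1\le2\Lambda^2$, the first equation gives $\|q\|_1\le3\Xi\Lambda^2$. The right side of the second then has norm at most
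$$\Xi\big((d+1)/\Lambda+3\Xi\Lambda^4/U^2\big)\le1/(8\Xi).$$
This affine map of the ball to itself has Lipschitz constant at most $\Xi^2\Lambda^2/U^2<1$. So it has a unique fixed point, which is rational. The bounds on $p$ and $q$ give
$$|f^+-f_0^+|\le f_0^+/4+(\Lambda^4/U)W_0.$$

Define $H^\pm(1,x)=f^\pm(\Sigma(x))/b(\Sigma(x))$ and $H^\pm(-1,x)=H^\mp(1,-x)$. The functions $e^{Jj}f^-$, $e^{-Jj}f^+$ and $e^{Jj}f^+-b$ are null. This gives (a) and (b) for $z=1$, and symmetry gives them for $z=-1$.

**Positivity.** Let $\epsilon=\Lambda^5/U$ and $F^\pm=H^\pm+\epsilon W/2$. Then $F^++F^-=(1+\epsilon)W$ and $F^+-F^-=H^+-H^-$. So (c) follows if both $F^\pm$ are positive on the box in question. By symmetry it suffices to treat $F^+$.

Label a point $(z,x)$ of the cube by $z$ if $z\Sigma(x)>-d/2$, and by $-z$ otherwise. The error bounds above give $W_0/2\le f^++f^-\le2W_0$. They also show that
$$\frac{b(\Sigma(x))\,F^+(z,x)}{W_0(z\Sigma(x))}$$
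lies in $[1/8,4]$ when the label is $+$, and in $[\epsilon/8,4\epsilon]$ when it is $-$.

We bound the ratio of the values of $F^+$ at adjacent points of the cube. The factor $b$ changes by at most a factor of $d$.

- If the labels agree, the ratio is at most $32d\cdot2\Lambda/\phi=64dU\Lambda^2$.
- If flipping a leaf changes the label, then $W_0=\phi$ at both points. The ratio is at most $32d/\epsilon\le U$.
- If flipping the center changes the label, then $|\Sigma(x)|<d/2$, and the two values of $W_0$ are within a factor of $4\Lambda^2$. The ratio is at most $128\Lambda^2/\epsilon\le U$.

So every ratio is at most $R_0=64dU\Lambda^2$. Let $\epsilon'=1/(U\Lambda^3)$, and note that $(d+1)R_0\epsilon'\le1$.

A multilinear function on $[-1-\epsilon',1+\epsilon']^{d+1}$ is minimized at a corner $(1+\epsilon')v$, with $v$ in the cube. Writing $v^S$ for $v$ with the coordinates in $S$ flipped, the value of $F^+$ there is
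$$\sum_S\Big(1+\frac{\epsilon'}2\Big)^{d+1-|S|}\Big(-\frac{\epsilon'}2\Big)^{|S|}F^+(v^S)\ \ge\ \Big(1+\frac{\epsilon'}2\Big)^{d+1}F^+(v)\Big(2-\Big(1+\frac{R_0\epsilon'}2\Big)^{d+1}\Big)>0.$$
This proves (c). ∎

## Appendix B: Proof of Lemma 4.3

Let $\tau=1-\tanh J^*\le1/32$. In the random-cluster representation, each edge is open with conditional probability at least $\tanh J^*$ given the others, and the endpoints of an open edge agree [Gri]. So any $j$ given edges all have disagreeing endpoints with probability at most $\tau^j$. The same holds in a fenced register, which is a ferromagnet on a contracted graph.

**The bound on $\zeta$.** If the first two terminals disagree, a dual path of disagreeing edges separates them. It starts at a bottom edge between them. If it has $j<R$ edges, it cannot reach the top, so it passes above one of the two terminals. This leaves at most $2j$ starting edges.

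For large $N$, the terminals therefore disagree with probability at most
$$\sum_{j\ge1}2j\,3^{j-1}\tau^j+\eta\le3\tau.$$
Hence $\zeta\ge\zeta^2\ge1-6\tau\ge(1+\theta)/2$.

**The effect of fencing.** We use a swapping argument in the style of van den Berg [Ber]. Let $X$ and $X'$ be independent samples of the ordinary and the fenced register. Call an edge *bad* if its endpoints disagree in either sample, and *good* otherwise. Any $j$ given edges are all bad with probability at most $(2\tau)^j$. So a dual path of $R$ bad edges exists with probability at most $(6\tau)^R$ times the number of edges, which is at most $\eta$.

Suppose there is no such path. By planar duality, the good edges contain a left-right crossing of the register. They also contain a top-bottom crossing within every $R$ consecutive columns. All these crossings lie in one component $\mathcal K$ of good edges, on which $X$ and $X'$ are constant. Let $\chi$ be the product of the two constants.

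Let $Y$ be the union of the components of the complement of $\mathcal K$ that meet $A'$. The top-bottom crossings keep $Y$ away from the fences. Replace $(X_Y,X'_Y)$ by $(\chi X'_Y,\chi X_Y)$. On each edge touching $Y$, this exchanges the products of the endpoint spins in the two samples. It changes no other edge.

This map therefore preserves the bad edges, the fences and the joint probability. It is an involution, and it turns $X_{A'}$ into $\chi X'_{A'}$. So the laws of $X_{A'}$ and $X'_{A'}$, taken up to a global sign, are within $\eta$ of each other. Both laws are symmetric, so the laws themselves are within $\eta$.

Finally, two terminals of the fenced register have correlation $\zeta_a^2$, so $|\zeta_a^2-\zeta^2|\le2\eta$. We have $\zeta_a\ge0$ because the register is ferromagnetic, and $\zeta\ge3/4$. Hence $|\zeta_a-\zeta|\le3\eta$. ∎
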